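\documentclass[11pt]{article}

\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\Gop}{G_{\mathrm{op}}}
\newcommand{\BNS}{B_{\mathrm{NS}}}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter{\inpr}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
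\newcommand{\stat}[1]{\norm{\nabla\cL(#1)}_*^{[\rho]}}

\title{Muon with Finite Newton--Schulz:\\
A Short Proof of the Nonsmooth Nonconvex Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Tsuchiya proved that Muon with a logarithmic number of Newton--Schulz steps reaches a $(\rho,\epsilon)$-stationary point of a nonsmooth nonconvex objective after $O(\rho^{-1}\epsilon^{-3}+\epsilon^{-2})$ stochastic gradient queries.
Their proof combines a discounted-regret analysis with a conversion theorem, the convex analysis of singular-value functions, and an operator-Lipschitz estimate.
We give a short proof of the same theorem that needs none of these tools.
The idea is to work with the Gram matrix of the momentum.
In this variable, Newton--Schulz multiplies the momentum by a decreasing weight, and a one-line induction bounds the weight from below by a damped inverse square root.
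The integral of the weight is concave, and summing its tangent inequality along the trajectory gives the result.
The algorithm, assumptions, parameters, and constants are unchanged, and every step is proved in the text.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Muon~\citep{jordan24} trains matrix-valued parameters by passing a momentum matrix through a few Newton--Schulz iterations and stepping along the result.
These iterations were introduced as a cheap substitute for the polar factor.
On nonsmooth objectives, however, the exact polar update can fail to converge~\citep{parshakova26}, and \citet{li26} showed that stopping the iteration early is a remedy.
With gradients queried at random points between iterates, they proved that a depth of order $\log(1/\epsilon)$ yields a stationarity guarantee without smoothness or convexity.

Their proof goes through online learning.
It identifies the update as the gradient of a convex spectral potential using results of~\citet{lewis95}, and it obtains the smoothness of that potential from the operator-Lipschitz theorem of~\citet{andersson16}.
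It then splits the discounted regret at every horizon into three terms and bounds each of them.
One of these bounds rests on a comparison of the Newton--Schulz polynomial with $1-(1-x)^{15/8}$, which is proved by following the sign of a log-ratio of derivatives.
Finally, a conversion theorem of~\citet{jiang26} turns the regret bounds into stationarity.
Since the update itself is only a matrix polynomial, it is natural to ask:
\begin{center}
\emph{Can the nonsmooth guarantee be derived directly from the momentum recursion,\\ using only elementary linear algebra?}
\end{center}

\subsection{Contributions of this paper}

We give such a derivation of the main theorem of~\citet[Theorem~5.3]{li26}.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
For a Lipschitz objective with bounded unbiased stochastic gradients, Muon with Newton--Schulz depth $q=O(\log(1/\epsilon))$ needs $O(\rho^{-1}\epsilon^{-3}+\epsilon^{-2})$ queries to return a point that is $(\rho,\epsilon)$-stationary in expectation.
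\end{theorem}

The statement is theirs, and our contribution is the proof.
It recovers the explicit constants of their argument, and the deepest fact about matrices that it uses is the spectral theorem.

\paragraph{Technical contributions.}
We write the Newton--Schulz output at momentum $M$ as $w(MM^\top)M$ for a scalar polynomial $w$.
This shortens the proof in three places.

First, $w$ is decreasing, so the potential is a \emph{concave} function of $MM^\top$ and lies below its tangent.
Expanding the square in the momentum recursion then gives the whole one-step estimate, with no Bregman divergence to control and no Lipschitz bound for a matrix function.

Second, we add up this estimate once, without discounting.
The sum bounds the average nuclear norm of the momentum, which certifies stationarity up to noise.
Regret does not appear.

Third, the depth enters through the bounds $(\lambda+\delta^2)^{-1/2}\le w(\lambda)\le1/\delta$, where $\delta$ is proportional to $(8/15)^q$.
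The upper bound is immediate, and the lower bound is a one-line induction (Lemma~\ref{lem:ns}).
Appendix~\ref{app:comparison} sets the two proofs side by side.

\subsection{Related work}

\paragraph{Muon and Newton--Schulz.}
The closest work is~\citet{li26}, and we know of no other proof of their theorem.
Our potential is theirs, written in a different variable, and so is the idea of choosing the depth to balance approximation against stability.
The representation of Newton--Schulz as a preconditioner appears in~\citet{peyre26} and~\citet{wang26}, and \citet{shulgin26} compare the finite iteration with the damped polar direction $(MM^\top+\delta^2I)^{-1/2}M$.
The monotonicity of one step and the cubic decay of its residual, both of which we rederive, are in~\citet[Proposition~1 and Lemma~3]{kim26}.
We combine this decay with the growth of the weight to obtain a lower bound that remains useful at arbitrarily small singular values.

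\paragraph{Online-to-nonconvex conversion.}
Querying a random point of a segment to measure the change in a nonsmooth objective is a device of~\citet{zhang20} and~\citet{cutkosky23}.
Exponentially averaged outputs were developed by~\citet{zhang24} and~\citet{ahn24}, and were carried to matrices by~\citet{jiang26}.
Lemma~\ref{lem:conversion} isolates and proves the two elementary facts from this literature that we need.

\paragraph{Energy arguments and trace inequalities.}
Adding a kinetic energy to the objective is a standard way to analyze momentum~\citep{maddison18}, and it was applied to Muon by~\citet{chen26} and~\citet{mustafi26}.
Our one-step estimate is a discrete stochastic counterpart of the dissipation identity that the latter prove for the damped polar map on smooth objectives.
Using concavity in the Gram matrix to majorize a smoothed nuclear norm is familiar from iteratively reweighted least squares; see~\citet[Appendix~B.3.1]{kuemmerle26}.
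The tangent inequality for trace functions is Klein's inequality~\citep[see][]{carlen10}.

\section{Problem setting and the Muon update}
\label{sec:setup}

This section recalls the setting of~\citet{li26}, which we adopt without change.

\paragraph{Notation.}
Parameters lie in $\R^{m\times n}$, where $r\coloneqq m\le n$ after transposing if necessary.
We use the inner product $\inpr{X,Y}\coloneqq\tr(X^\top Y)$ and the operator, Frobenius, and nuclear norms $\norm{\cdot}_\op$, $\norm{\cdot}_\Fr$, and $\norm{\cdot}_*$.
Recall that $\norm{X}_*\le\sqrt r\,\norm{X}_\Fr$.
A scalar function acts on a symmetric matrix through its eigenvalues.

\subsection{Objective and stationarity}

\begin{assumption}
\label{ass:oracle}
The objective $\cL\colon\R^{m\times n}\to\R$ is differentiable, and $\Delta_\cL\coloneqq\cL(W_0)-\inf\cL$ is finite, where $W_0$ is the initial point.
Queried at any $W$, the oracle draws fresh randomness and returns a matrix $G$ with
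\[
  \E[G\mid W]=\nabla\cL(W),\qquad
  \E[\norm{G}_\Fr^2\mid W]\le\Gamma^2,\qquad
  \E[\norm{G-\nabla\cL(W)}_\Fr^2\mid W]\le\sigma^2.
\]
The gradients returned during the run satisfy $\norm{G_t}_\op\le\Gop$ almost surely.
\end{assumption}

We keep the convention $0<\Gamma\le\sqrt r\,\Gop$ of~\citet[Section~2.1]{li26}.
Jensen's inequality gives $\norm{\nabla\cL(W)}_\Fr\le\Gamma$ for all $W$, so $\cL$ is Lipschitz.

\begin{definition}[\citealp{jiang26}]
\label{def:stationarity}
For $\rho>0$, let $\stat{W}$ be the infimum of $\norm{\E_{Z\sim\pi}\nabla\cL(Z)}_*$ over all finitely supported distributions $\pi$ with mean $W$ and $\E_{Z\sim\pi}\norm{Z-W}_\op\le\rho$.
We call $W$ \emph{$(\rho,\epsilon)$-stationary} when $\stat{W}\le\epsilon$.
\end{definition}

\subsection{Muon with momentum and finite Newton--Schulz}

The parameters are a momentum $\beta\in(0,1)$, a radius $D>0$, a depth $q\ge0$, and a horizon $T\ge1$.
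We write $\alpha\coloneqq1-\beta$ throughout.
Starting from $M_0=X_1=0$, round $t$ draws an independent $u_t\sim\operatorname{Unif}([0,1])$ and sets
\begin{equation}
  W_t=W_{t-1}+X_t,\qquad
  \widetilde W_t=W_{t-1}+u_tX_t,\qquad
  M_t=\beta M_{t-1}+\alpha G_t,
  \label{eq:round}
\end{equation}
where $G_t$ is the answer of the oracle at $\widetilde W_t$.
In particular, $\norm{M_t}_\op\le\Gop$.
The next increment is computed by $q$ Newton--Schulz steps:
\begin{equation}
  Y_0=M_t/\Gop,\qquad
  Y_{j+1}=p(Y_jY_j^\top)\,Y_j\quad(0\le j<q),\qquad
  X_{t+1}=-DY_q,
  \label{eq:ns}
\end{equation}
where
\[
  p(\lambda)\coloneqq\frac{15}{8}-\frac54\lambda+\frac38\lambda^2,
  \qquad A\coloneqq p(0)=\frac{15}{8}.
\]
The output is $\bar W_\tau$, where $\tau\in\{1,\ldots,T\}$ is independent of the run and
\begin{equation}
  \bar W_t\coloneqq\sum_{k=0}^{t-1}\frac{\alpha\beta^k}{1-\beta^t}\widetilde W_{t-k},
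  \qquad
  \mathbb P(\tau=t)=(1-\beta^t)\,c_t,
  \qquad
  c_t\coloneqq
  \begin{cases}
    1/T,&t<T,\\
    1/(\alpha T),&t=T.
  \end{cases}
  \label{eq:output}
\end{equation}
This is Algorithm~2 of~\citet{li26} with their Algorithm~1 as the learner.

\section{From momentum to stationarity}
\label{sec:conversion}

The following lemma contains all that the analysis needs about the query points and the averaging.

\begin{lemma}
\label{lem:conversion}
Suppose Assumption~\ref{ass:oracle} holds.
In~\eqref{eq:round}, let each $X_t$ be determined by the earlier rounds and satisfy $\norm{X_t}_\op\le D=\alpha\rho/(4\beta)$.
Then
\begin{align}
  -\sum_{t=1}^T\E\inpr{G_t,X_t}&\le\Delta_\cL,
  \label{eq:budget}\\
  (1-\beta^t)\,\E\stat{\bar W_t}&\le\E\norm{M_t}_*+\sigma\sqrt{r\alpha}
  \qquad(1\le t\le T).
  \label{eq:certificate}
\end{align}
\end{lemma}

\begin{proof}
Since $\cL$ is differentiable and Lipschitz,
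\[
  \E\inpr{G_t,X_t}
  =\E\int_0^1\inpr{\nabla\cL(W_{t-1}+uX_t),X_t}\,\mathrm du
  =\E[\cL(W_t)-\cL(W_{t-1})],
\]
and summing over $t$ gives~\eqref{eq:budget}.

For~\eqref{eq:certificate}, fix the run and let $\pi$ be the law of $Z=\widetilde W_{t-k}$, where the lag $k\in\{0,\ldots,t-1\}$ has probability $\alpha\beta^k/(1-\beta^t)$.
The mean of $Z$ is $\bar W_t$.
The lag is a geometric variable of mean $\beta/\alpha$ conditioned to be less than $t$, so its mean is at most $\beta/\alpha$.
Consecutive query points are at most $2D$ apart, and therefore
\[
  \E_\pi\norm{Z-\bar W_t}_\op
  \le2\,\E_\pi\norm{Z-\widetilde W_t}_\op
  \le4D\beta/\alpha=\rho.
\]
Thus $\pi$ is admissible in Definition~\ref{def:stationarity}.
Unrolling the momentum gives
\[
  (1-\beta^t)\,\E_\pi\nabla\cL(Z)=M_t-N_t,
  \qquad
  N_t\coloneqq\alpha\sum_{s=1}^t\beta^{t-s}\bigl(G_s-\nabla\cL(\widetilde W_s)\bigr).
\]
The summands of $N_t$ are martingale differences, so $\E\norm{N_t}_\Fr^2\le\alpha^2\sigma^2/(1-\beta^2)\le\alpha\sigma^2$.
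Hence $\E\norm{N_t}_*\le\sigma\sqrt{r\alpha}$, and~\eqref{eq:certificate} follows from the triangle inequality.
\end{proof}

\section{Stationarity for a general decreasing weight}
\label{sec:general}

By Lemma~\ref{lem:conversion}, it remains to show that the momentum is small on average.
We do this for increments of the form
\begin{equation}
  X_{t+1}=-DP_tM_t,\qquad P_t\coloneqq w(M_tM_t^\top),
  \label{eq:weighted}
\end{equation}
and Section~\ref{sec:ns} checks that~\eqref{eq:ns} is of this form.

\subsection{Weight condition and stationarity bound}

\begin{assumption}
\label{ass:weight}
The weight $w$ is continuous and nonincreasing on $[0,\Gop^2]$, and there is $\delta>0$ such that, on this interval,
\[
  \frac{1}{\sqrt{\lambda+\delta^2}}\le w(\lambda)\le\frac{1}{\max\{\sqrt\lambda,\delta\}}.
\]
\end{assumption}

The upper bound gives $\norm{X_t}_\op\le D$ and $P_t\preceq I/\delta$.

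\begin{theorem}
\label{thm:general}
Under Assumptions~\ref{ass:oracle} and~\ref{ass:weight}, the method given by~\eqref{eq:round}, \eqref{eq:weighted}, and~\eqref{eq:output} with $D=\alpha\rho/(4\beta)$ satisfies
\begin{equation}
  \E\stat{\bar W_\tau}
  \le\frac{4\Delta_\cL}{\alpha\rho T}+\frac{\alpha\Gamma^2}{\delta}
  +\Bigl(1+\frac{\beta}{\alpha T}\Bigr)\bigl(r\delta+\sigma\sqrt{r\alpha}\bigr).
  \label{eq:general}
\end{equation}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:general}}

We use the following classical inequality and include its standard proof.

\begin{lemma}[Klein's inequality]
\label{lem:klein}
Let $F$ be concave and differentiable on an interval containing the eigenvalues of the symmetric matrices $S,R\in\R^{r\times r}$.
Then $\tr F(R)-\tr F(S)\le\tr\bigl(F'(S)(R-S)\bigr)$.
\end{lemma}

\begin{proof}
Take orthonormal eigenbases with $Sv_i=\lambda_iv_i$ and $Ry_j=\mu_jy_j$.
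The array $(v_i^\top y_j)^2$ has unit row and column sums.
Multiplying $F(\mu_j)-F(\lambda_i)\le F'(\lambda_i)(\mu_j-\lambda_i)$ by $(v_i^\top y_j)^2$ and summing over $i$ and $j$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Define
\[
  F(\lambda)\coloneqq\frac12\int_0^\lambda w(s)\,\mathrm ds,\qquad
  \Phi_t\coloneqq\tr F(M_tM_t^\top),\qquad
  a_t\coloneqq\inpr{M_t,P_tM_t}.
\]
For each singular value $x$ of $M_t$, the lower bound on $w$ gives $F(x^2)\ge\sqrt{x^2+\delta^2}-\delta\ge x-\delta$ and $x^2w(x^2)\ge x^2/(x+\delta)\ge x-\delta$.
Summing over the $r$ singular values yields
\begin{equation}
  \norm{M_t}_*\le\min\{\Phi_t,a_t\}+r\delta.
  \label{eq:nuclear}
\end{equation}

Since $w$ is nonincreasing, $F$ is concave.
We apply Lemma~\ref{lem:klein} to consecutive Gram matrices and expand $M_t=\beta M_{t-1}+\alpha G_t$:
\begin{align}
  2(\Phi_t-\Phi_{t-1})
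  &\le\inpr{M_t,P_{t-1}M_t}-a_{t-1}\notag\\
  &=-(1-\beta^2)\,a_{t-1}-\frac{2\alpha\beta}{D}\inpr{G_t,X_t}+\alpha^2\inpr{G_t,P_{t-1}G_t}.
  \label{eq:step}
\end{align}
Now sum over $t=1,\ldots,T$ and take expectations.
Using $\Phi_0=a_0=0$, \eqref{eq:budget}, and $P_{t-1}\preceq I/\delta$, we get
\[
  2\,\E\Phi_T+(1-\beta^2)\sum_{t=1}^{T-1}\E a_t
  \le\frac{2\alpha\beta\Delta_\cL}{D}+\frac{\alpha^2\Gamma^2T}{\delta}.
\]
Divide by $(1-\beta^2)T=\alpha(1+\beta)T$.
Since $\Phi_T\ge0$ and $\max\{1,2\beta\}\le1+\beta\le2$, the weights of~\eqref{eq:output} appear:
\begin{equation}
  c_T\,\E\Phi_T+\sum_{t=1}^{T-1}c_t\,\E a_t
  \le\frac{\Delta_\cL}{DT}+\frac{\alpha\Gamma^2}{\delta}.
  \label{eq:sum}
\end{equation}
Combining~\eqref{eq:certificate}, \eqref{eq:nuclear}, and~\eqref{eq:sum} gives
\[
  \E\stat{\bar W_\tau}
  \le\sum_{t=1}^Tc_t\bigl(\E\norm{M_t}_*+\sigma\sqrt{r\alpha}\bigr)
  \le\frac{\Delta_\cL}{DT}+\frac{\alpha\Gamma^2}{\delta}
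  +\bigl(r\delta+\sigma\sqrt{r\alpha}\bigr)\sum_{t=1}^Tc_t.
\]
This implies~\eqref{eq:general}, because $\sum_tc_t=1+\beta/(\alpha T)$ and $1/D\le4/(\alpha\rho)$.
\end{proof}

\section{Stationarity guarantee for Muon with finite Newton--Schulz}
\label{sec:ns}

This section identifies the weight of the Newton--Schulz iteration and substitutes it into Theorem~\ref{thm:general}.

\subsection{The Newton--Schulz weight}

Let $g(\lambda)\coloneqq\lambda\,p(\lambda)^2$, so that one step of~\eqref{eq:ns} replaces the Gram matrix $Y_jY_j^\top$ by $g(Y_jY_j^\top)$.
For $\lambda\in[0,1]$, set
\[
  \lambda_0\coloneqq\lambda,\qquad
  \lambda_{j+1}\coloneqq g(\lambda_j),\qquad
  w_j(\lambda)\coloneqq\prod_{i=0}^{j-1}p(\lambda_i),
\]
with $w_0=1$.
By induction, $\lambda_j=\lambda\,w_j(\lambda)^2$ and $Y_j=w_j(Y_0Y_0^\top)Y_0$.

\begin{lemma}
\label{lem:ns}
For every $q\ge0$, the polynomial $w_q$ is nonincreasing on $[0,1]$, where it satisfies
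\[
  \frac{1}{\sqrt{\lambda+A^{-2q}}}\le w_q(\lambda)\le\frac{1}{\max\{\sqrt\lambda,A^{-q}\}}.
\]
\end{lemma}

\begin{proof}
In terms of $z\coloneqq1-\lambda\in[0,1]$, we have
\[
  p(\lambda)=1+\frac z2+\frac{3z^2}{8},
  \qquad
  1-g(\lambda)=z^3\cdot\frac{40+15z+9z^2}{64}.
\]
Thus, as $\lambda$ runs from $0$ to $1$, $p$ decreases from $A$ to $1$ and $g$ increases from $0$ to $1$.
Each factor $p(\lambda_i)$ is therefore a nonincreasing function of $\lambda$ with values in $[1,A]$.
Together with $\lambda w_q(\lambda)^2=\lambda_q\le1$, this proves the monotonicity and the upper bound.

The display also shows that $1-g(\lambda)\le(1-\lambda)^3$, while $p(\lambda)\ge A-\frac54\lambda\ge A(1-\lambda)$.
Hence
\begin{equation}
  A^2\bigl(1-g(\lambda)\bigr)\le p(\lambda)^2(1-\lambda).
  \label{eq:residual}
\end{equation}
Applying~\eqref{eq:residual} at $\lambda_{q-1},\ldots,\lambda_0$ in turn gives $A^{2q}(1-\lambda_q)\le w_q(\lambda)^2(1-\lambda)\le w_q(\lambda)^2$.
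Since $\lambda_q=\lambda w_q(\lambda)^2$, this reads $1\le(\lambda+A^{-2q})\,w_q(\lambda)^2$, which is the lower bound.
\end{proof}

Consequently, the update~\eqref{eq:ns} has the form~\eqref{eq:weighted}, and Assumption~\ref{ass:weight} holds with
\begin{equation}
  w(\lambda)=\frac{w_q(\lambda/\Gop^2)}{\Gop},\qquad\delta=\frac{\Gop}{A^q}.
  \label{eq:delta}
\end{equation}

\subsection{Sample complexity in nonsmooth nonconvex optimization}

\begin{theorem}[{\citealp[Theorem~5.3]{li26}}]
\label{thm:main}
Suppose Assumption~\ref{ass:oracle} holds, let $\rho,\epsilon>0$, and put $\BNS\coloneqq\sqrt r\,((1+2A)\Gamma+\sigma)$.
Run~\eqref{eq:round}--\eqref{eq:output} with
\[
  1-\beta=\min\Bigl\{\frac19,\Bigl(\frac{\epsilon}{3\BNS}\Bigr)^2\Bigr\},\qquad
  D=\frac{(1-\beta)\rho}{4\beta},\qquad
  q=\Bigl\lceil\log_A\max\Bigl\{1,\frac{3\BNS\Gop\sqrt r}{\Gamma\epsilon}\Bigr\}\Bigr\rceil.
\]
Then, for every $T\ge1$,
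\begin{equation}
  \E\stat{\bar W_\tau}
  \le\frac\epsilon3+\frac{36\,\Delta_\cL\BNS^2}{\rho\epsilon^2T}+\frac{3\beta\BNS^2}{\epsilon T}.
  \label{eq:main}
\end{equation}
In particular, the output is $(\rho,\epsilon)$-stationary in expectation once the number $T$ of queries is at least
\[
  \max\Bigl\{\frac{108\,\Delta_\cL\BNS^2}{\rho\epsilon^3},\frac{9\BNS^2}{\epsilon^2}\Bigr\}
  =O\Bigl(\max\Bigl\{\frac{\Delta_\cL\,r(\Gamma+\sigma)^2}{\rho\epsilon^3},\frac{r(\Gamma+\sigma)^2}{\epsilon^2}\Bigr\}\Bigr).
\]
\end{theorem}

\begin{proof}
If $\epsilon>\BNS$, then every $W$ satisfies $\stat{W}\le\norm{\nabla\cL(W)}_*\le\sqrt r\,\Gamma<\epsilon/3$, and~\eqref{eq:main} holds.

Otherwise $\sqrt\alpha=\epsilon/(3\BNS)$ and $q=\lceil\log_A\theta\rceil$, where $\theta\coloneqq\Gop\sqrt r/(\Gamma\sqrt\alpha)\ge1$.
Since $\theta\le A^q\le A\theta$, the value of $\delta$ in~\eqref{eq:delta} satisfies
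\[
  r\delta\le\Gamma\sqrt{r\alpha},\qquad
  \frac{\alpha\Gamma^2}{\delta}\le A\Gamma\sqrt{r\alpha}.
\]
It follows that $\alpha\Gamma^2/\delta+r\delta+\sigma\sqrt{r\alpha}\le\BNS\sqrt\alpha=\epsilon/3$.
Theorem~\ref{thm:general} now gives
\[
  \E\stat{\bar W_\tau}
  \le\frac\epsilon3+\frac{4\Delta_\cL}{\alpha\rho T}+\frac{\beta\epsilon}{3\alpha T},
\]
which is~\eqref{eq:main} because $1/\alpha=9\BNS^2/\epsilon^2$.
The stated horizon makes each of the last two terms of~\eqref{eq:main} at most $\epsilon/3$.
\end{proof}

\section{Conclusion and future work}
\label{sec:conclusion}

The nonsmooth guarantee for Muon with finite Newton--Schulz comes down to two inequalities.
The scalar inequality~\eqref{eq:residual} shows that the iteration acts as a damped inverse square root of the Gram matrix.
The tangent inequality~\eqref{eq:step} shows that, under such a weight, the momentum can stay large only while the objective decreases in expectation.

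We have not reproved the further results of~\citet{li26} on regret for general spectral maps, on smooth objectives, and on follow-the-regularized-leader.
Like their theorem, our proof concerns fixed normalization, Taylor coefficients, and randomized query points.
A normalization that depends on the momentum changes the weight from round to round, and tuned coefficients need not produce a monotone weight.
It would be interesting to find an equally short argument for those variants.

\appendix

\section{Comparison with the earlier proof}
\label{app:comparison}

Table~\ref{tab:comparison} lists what each proof of Theorem~\ref{thm:main} relies on.
None of the results in the middle column is used in this paper.

\begin{table}[htbp]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\caption{Ingredients of the two proofs. Unattributed numbers in the middle column refer to~\citet{li26}.}
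\label{tab:comparison}
\begin{tabular}{p{0.17\linewidth}p{0.45\linewidth}p{0.28\linewidth}}
\toprule
Step & \citet{li26} & This work\\
\midrule
Change of the potential
& Gradient formula and Bregman bound (Lemmas~4.3 and~4.6), imported from \citet{lewis95} and \citet{andersson16}
& Scalar tangent inequality, averaged (Lemma~\ref{lem:klein})\\
Summation over rounds
& Three-term decomposition of the discounted regret at each horizon (Lemmas~4.4, 4.5, and~4.7; Theorems~4.2 and~5.1)
& One plain sum of~\eqref{eq:step}, together with~\eqref{eq:nuclear}\\
Effect of the depth
& Comparison with $1-(1-x)^{A}$ through a sign analysis of a log-ratio of derivatives (Lemmas~5.2 and~D.1)
& Iteration of the polynomial inequality~\eqref{eq:residual}\\
Stationarity
& Conversion of regret (Lemma~3.1), imported from \citet[Proposition~25]{jiang26}
& Lemma~\ref{lem:conversion}, proved in full\\
\bottomrule
\end{tabular}
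\end{table}

\section{Newton--Schulz iterations of any Taylor order}
\label{app:order}

This appendix is not needed for Theorem~\ref{thm:main}.
\citet[Appendix~D.1]{li26} extend their guarantee to every Taylor order $\kappa\ge1$, and the present proof extends as well.
Write $(1-z)^{-1/2}=\sum_{s\ge0}b_sz^s$, where the coefficients $b_s=4^{-s}\binom{2s}{s}$ are positive and decreasing.
With $z=1-\lambda$, replace $p$ and $A$ by
\[
  p(\lambda)=\sum_{s=0}^\kappa b_sz^s,\qquad A=p(0)=\sum_{s=0}^\kappa b_s>1.
\]
Again $p$ decreases from $A$ to $1$ on $[0,1]$.
The proof of Lemma~\ref{lem:ns} needs only two further facts.

The first is that $g$ increases from $0$ to $1$.
The odd polynomial $f(x)=xp(x^2)$ equals $1+O((1-x)^{\kappa+1})$ near $x=1$.
Its derivative is even, has degree $2\kappa$, and vanishes to order $\kappa$ at $\pm1$, so $f'(x)=A(1-x^2)^\kappa$.
Hence $f$, and with it $g(\lambda)=f(\sqrt\lambda)^2$, increases from $0$ to $1$ on $[0,1]$.

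The second is~\eqref{eq:residual}.
As a polynomial in $z$, $p^2$ has nonnegative coefficients and agrees with $(1-z)^{-1}$ through order $\kappa$.
Thus $p(\lambda)^2\ge1+z+\cdots+z^\kappa$, that is, $1-g(\lambda)\le z^{\kappa+1}$.
Since the $b_s$ decrease, $\bar s\coloneqq\sum_{s=0}^\kappa sb_s/A\le\kappa/2$, and the weighted AM--GM inequality gives $p(\lambda)\ge Az^{\bar s}\ge Az^{\kappa/2}$.
Therefore $A^2(1-g(\lambda))\le A^2z^{\kappa+1}\le p(\lambda)^2z$.

Lemma~\ref{lem:ns} and Theorem~\ref{thm:main} thus hold at every order $\kappa$ with the corresponding value of $A$.

\end{document}
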